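# Micro total effects in summary causal graphs of diffusions with latent confounding: a complete identification criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

When a dynamic system cannot be experimented on, the only causal knowledge available may be a summary causal graph, which omits lags and can contain cycles and latent confounding. Conditions of front-door type have been proposed for identifying from such a graph the effect of setting one series at one time point. This paper gives a necessary and sufficient condition in continuous time. The series are real-valued and driven by independent standard Brownian noises. Their drifts are continuous functionals of the past with linear growth, and their joint law is known over unbounded time.

Some series are declared *regular*: their drifts are memoryless, smooth, stable, and Hölder in time with exponent above $1/2$. These drifts can still depend on latent variables in an unknown, non-additive way. The other series can have arbitrary lags. Suppose that the treatment is a confounded ancestor of the outcome, and discard the non-ancestors. The effect is then identifiable if and only if every series reachable from the treatment by a directed path inside its confounded component, the treatment included, is regular. Thus a front-door mediator does not suffice by itself, but it does once the treatment alone is regular. If all series are regular, every micro total effect is identifiable in every graph.

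## 1 Introduction

Suppose that a patient's vasopressor infusion is set to a given level at noon and that usual care then resumes. What will kidney function be in the evening? This question concerns a *micro total effect*: the effect of one series at one time on another series at a later time. In observational records, the infusion and the kidneys both respond to the unrecorded course of the illness. Before estimating the effect, one must therefore decide whether the law of the records determines it. This paper is about that step.

For a fully specified acyclic graph, the answer is known. The front-door criterion handles some effects for which no adjustment set exists (Pearl, 1995). More generally, an effect is identifiable when, among the ancestors of the outcome, no bidirected path joins the treatment to one of its children (Tian and Pearl, 2002). Complete algorithms exist (Shpitser and Pearl, 2008) and extend to fully specified time series graphs (Jahn et al., 2025).

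In dynamic systems, experts can often provide only a summary causal graph (SCG), with one vertex per series. For such graphs there are back-door and front-door criteria based on Granger causality (Eichler and Didelez, 2010), adjustment criteria without latent confounding (Assaad et al., 2024), and results for interventions on entire series (Ferreira and Assaad, 2025). The starting point of this paper is Assaad (2025), who proposed a front-door criterion for micro total effects and asked for a complete result. At positive lags, that criterion leaves out treatments that both persist and are confounded with their own past. This is the usual situation for a drug level or a physiological signal, and it is the situation of a confounded treatment in continuous time.

Work in continuous time includes re-weighting criteria for event histories (Røysland et al., 2022), a do-calculus for stochastic differential equations (Boeken and Mooij, 2026), and front-door adjustment in state-space models (Wendland et al., 2026). Latent confounding has also been addressed through instruments (Pennig et al., 2026) and linearity (Garcez Vicente and Salehkaleybar, 2026). The closest idea to the one used here is that fine-scale variation can separate an effect from a confounder. Datta and Stein (2025) make this precise for a linear slope between Gaussian fields with additive confounding. Saccomano et al. (2024) use a separation of time scales to identify short-latency effects between spike trains.

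This paper gives a sound and complete criterion for the continuous-time version of Assaad's problem, in the diffusion models of Section 2. Its input is an SCG and a set of series assumed to be regular. For each query, it finds exactly which series have to be regular. Confounders can modify effects and can evolve faster than the observed system, and the outcome can be at any positive lag. Three cases show the range of the result for a confounded treatment that is an ancestor of the outcome:

- If no series is assumed regular, the effect is never identifiable, whatever mediators are observed.
- If only the treatment is assumed regular, the static condition of Tian and Pearl, read on the SCG, is necessary and sufficient, even with cycles.
- If all series are assumed regular, the effect is always identifiable, without a mediator, an instrument or a proxy.

Section 2 sets up the problem. Section 3 shows why a front-door structure alone is not enough. Section 4 introduces the criterion and proves that it is sound, and Section 5 proves that it is complete. Section 6 concludes.

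## 2 Preliminaries and problem setup

Paths are right-continuous with left limits. Sets of series are written in bold.

**Definition 1 (Continuous-time dynamic structural causal model).** A model consists of latent variables $L=(L^1,\dots,L^d)$ with values in standard Borel spaces, a standard $d$-dimensional Brownian motion $B$ independent of $L$, and observed real-valued series satisfying

$$dV^i_u=b^i_u(V,L^i)\,du+dB^i_u,\qquad V_0=0.$$

Each drift $b^i_u(z,l)$ is jointly measurable and depends on the path $z$ only through its restriction to $[0,u]$.

A variable $L^i$ can be an entire latent process. Stationarity is not assumed.

**Assumption 1.** There is a constant $K$ such that $|b^i_u(z,l)|\le K(1+\sup_{w\le u}|z_w|)$. Moreover, $b^i_u(z^n,l)\to b^i_u(z,l)$ whenever $z^n\to z$ pointwise and boundedly on $[0,u]$.

This assumption holds throughout. It allows discrete lags, distributed lags of unbounded range, and latent inputs that are merely measurable in time. Given $L$, the equations have a weak solution that is unique in law, and its density on each bounded interval is given by Girsanov's formula (Karatzas and Shreve, 1991, Section 5.3). Jointly measurable versions of these densities are used below.

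**Definition 2 (Summary causal graph).** An SCG $\mathcal G^s$ has one vertex per series, directed edges that may form cycles, and bidirected edges that may be loops. A model is compatible with $\mathcal G^s$ if:

1. for $j\ne i$, the drift $b^i$ depends on $z^j$ only if $V^j\to V^i$;
2. any two disjoint sets of series with no bidirected edge between them have independent latent variables;
3. $L^i$ is constant unless $V^i$ is an endpoint of a bidirected edge.

An edge permits a dependence without forcing it, and every series may depend on its own past. An endpoint of a bidirected edge is called *confounded*. A *district*, or confounded component, is a connected component for the bidirected edges. The set $\mathrm{Anc}(Y)$ of ancestors of $Y$ includes $Y$.

Along with the SCG, the analyst specifies a possibly empty set $\mathbf R$ of *regular* series.

**Assumption 2 (Regularity of $\mathbf R$).** There are constants $K$, $\lambda>0$ and $\alpha\in(1/2,1]$ such that the following hold for all values of the latent variables, which are omitted from the notation.

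1. *No memory.* For $V^i\in\mathbf R$, $b^i_u(z)=f^i_u(z_u)$.
2. *Smoothness.* The gradient $\nabla f^i_u$ exists, is bounded by $K$ and is $K$-Lipschitz. For $|u-w|\le1$,
$$|f^i_u(v)-f^i_w(v)|+|\nabla f^i_u(v)-\nabla f^i_w(v)|\le K(1+|v|)\,|u-w|^\alpha .$$
3. *Stability.* If $v,v'\in\mathbb R^d$ differ only in the coordinates of $\mathbf R$, then
$$\sum_{V^i\in\mathbf R}(v^i-v'^i)\big(f^i_u(v)-f^i_u(v')\big)\le K|v-v'|-\lambda|v-v'|^2 .$$

The constants need not be known. For example, the assumption holds for drifts $-\lambda v^i+F^i(v,L^i_u)$, where $F^i$ is bounded with two bounded derivatives and the latent process has uniformly Lipschitz paths.

Let $X$ and $Y$ be series and let $0<s<t$. The intervention $do(x_s)$ resets $X$ to $x$ at time $s$, after which all equations continue to operate. The micro total effect $\Pr(y_t\mid do(x_s))$ is the resulting law of $Y_t$, as a function of $x$.

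**Definition 3 (Identifiability).** Consider the models that are compatible with $\mathcal G^s$ and satisfy Assumptions 1 and 2. The effect is identifiable from $(\mathcal G^s,\mathbf R)$ if any two of them with the same law of $(V_u)_{u\ge0}$ have the same $\Pr(y_t\mid do(x_s))$ for all $x$.

**Problem 1.** Characterize the pairs $(\mathcal G^s,\mathbf R)$ from which $\Pr(y_t\mid do(x_s))$ is identifiable.

## 3 Insufficiency of the front-door structure alone

Consider the SCG $X\to W\to Y$ with $X\leftrightarrow Y$. The mediator separates the response of $W$ to $X$ from the confounder. It says nothing about how $X$ itself evolves after being reset. Persistence of $X$ could be due to its own dynamics or to a persistent latent cause.

The following variant of an example of Rogers and Pitman (1981) makes this concrete. Let $\varepsilon$ be a latent uniform sign and let $\theta$ be a positive, bounded Lipschitz function. Compare

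$$dX_u=(-X_u+\varepsilon\theta_u)\,du+dB_u\qquad\text{and}\qquad dX_u=(-X_u+\theta_u\tanh\Lambda_u)\,du+dB_u,$$

where $\Lambda_u=\theta_uX_u+\int_0^u(\theta_w-\theta'_w)X_w\,dw$. With respect to the process with drift $-X_u$, both have density $\cosh(\Lambda_u)\exp(-\frac12\int_0^u\theta_w^2\,dw)$ on $[0,u]$. They are therefore observationally equivalent.

Take $\theta\equiv1$. Under $do(x_s)$, the mean of $X_t$ in the first model is $e^{-(t-s)}x$. In the second model it exceeds this value by an amount that tends to $\int_s^te^{-(t-u)}\theta_u\,du>0$ as $x\to\infty$. Giving $W$ and $Y$ the drifts $X_u-W_u$ and $W_u-Y_u$ passes the difference on to $Y_t$. So the front-door graph does not identify the effect. Note that the second model has memory and is not regular.

The example also explains why Definition 3 uses unbounded time. Take $\theta_u=\min(e^{u-T},1)$, so that $\Lambda_u=\theta_uX_u$ for $u\le T$, and use the drift $-X_u+\theta_u\tanh(\theta_uX_u)$ at all times in the second model. Both models are now regular and agree on $[0,T]$, yet their effects differ. Exact identification can thus require observations made after the outcome.

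## 4 The identifiability of micro total effects in SCGs with latent confounding

This section states the criterion and proves its soundness. The proofs of the lemmas are in the appendix.

**Definition 4 (Reach criterion).** If $X\in\mathrm{Anc}(Y)$, let $\mathbf D$ be the district of $X$ in the subgraph induced by $\mathrm{Anc}(Y)$. The *confounded reach* $\mathbf C$ consists of $X$ and all vertices reachable from $X$ by a directed path with all its vertices in $\mathbf D$. The pair $(\mathcal G^s,\mathbf R)$ satisfies the reach criterion relative to $(X,Y)$ if at least one of the following holds:

- (a) $X\notin\mathrm{Anc}(Y)$;
- (b) $X$ is not confounded in $\mathcal G^s$;
- (c) $\mathbf C\subseteq\mathbf R$.

The criterion can be checked in linear time by three graph searches. The table gives some examples.

| Directed edges | Bidirected edges | Series that must be regular |
|---|---|---|
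| $X\to W\to Y$ | $X\leftrightarrow Y$ | $X$ |
| $X\rightleftarrows W\rightleftarrows Y$, $\;Y\to X$ | $X\leftrightarrow Y$ | $X$ |
| $X\to W\to Y$ | $X\leftrightarrow W$ | $X,W$ |
| $X\to Y$ | $X\leftrightarrow Y$ | $X,Y$ |
| $X\to W\to Y$ | $X\leftrightarrow Y$, $\;W\leftrightarrow Y$ | $X,W,Y$ |

The ancestors of $Y$ form an autonomous system, so the other series are discarded until the end of the proof of Theorem 1.

For a set $\mathbf E$ of series and a path $h$ of the remaining series, plug $h$ into the equations of $\mathbf E$. Let $P_{\mathbf E}(\cdot\mid h)$ be the law of the solution, averaged over $L$. The first lemma is a continuous-time form of the factorization of Tian and Pearl (2002).

**Lemma 1.** *Let two models compatible with $\mathcal G^s$ have the same observational law. Then they have the same $P_{\mathbf E}(\cdot\mid h)$ for every district $\mathbf E$ and every path $h$ that starts at $0$ and has at most one jump.*

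The next lemmas concern the series in $\mathbf C\subseteq\mathbf R$, with the path $g$ of all other series held fixed on an interval $[0,T]$. Call $g$ *typical* if it is $1/3$-Hölder and if, for every rational $u\in[0,T)$ and every coordinate vector $e$, there is a sequence $\delta_n\downarrow0$ with

$$\delta_n^{-1/2}(g_{u+\delta_n}-g_u)\to e .\tag{1}$$

Almost every Brownian path is typical. Indeed, along $\delta=1/n$ the scaled increment visits any given neighbourhood of $e$ infinitely often with positive probability, and hence with probability one by Blumenthal's zero-one law.

Fix a typical $g$. Let $\mathcal K$ be the set of drifts $f:[0,T]\times\mathbb R^d\to\mathbb R^{\mathbf C}$ that satisfy Assumptions 1 and 2 with given constants. It is a compact metrizable space under locally uniform convergence. For $f\in\mathcal K$, put $c_u(y)=f_u(y,g_u)$ and let $P_f$ be the law of

$$dy_u=c_u(y_u)\,du+dB_u,\qquad y_0=0 .$$

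For such a Lipschitz drift there is a transition density $p_{u,w}(a,b)$ that is continuous in $(a,b)$. For fixed $u<w$, it is bounded above and below by positive constants, locally uniformly in $(a,b)$ and uniformly over $\mathcal K$. These facts follow from the two-sided Gaussian estimates of Menozzi et al. (2021).

The density and the following quantities are all regarded as functions of $f\in\mathcal K$. For $a,b\in\mathbb R^{\mathbf C}$ and $I=[u,w]$, define

$$j_u(a,b)=\int_0^1c_u\big(a+\sigma(b-a)\big)\cdot(b-a)\,d\sigma,\qquad r_u(a)=\tfrac12|c_u(a)|^2+\tfrac12\operatorname{div}c_u(a),$$

$$\phi_u(a)=j_u(0,a),\qquad \kappa_u(a,b)=\phi_u(a)+j_u(a,b)-\phi_u(b),$$

$$\Psi_I(a)=\phi_w(a)-\phi_u(a)+\int_u^wr_{u'}(a)\,du' .$$

Thus $\kappa_u(a,b)$ is the circulation of the drift around the triangle with corners $0,a,b$.

In Lemmas 2–4, $\nu$ is a finite signed measure on $\mathcal K$ such that

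$$\int P_f\,\nu(df)=0 .\tag{2}$$

It will be the difference between two explanations of the same observations.

An *itinerary* consists of times $0=u_0\le u_1\le\dots\le u_{n+1}=T$ and points $a_0=0,a_1,\dots,a_n$. It describes a path that rests at $a_i$ from $u_i$ to $u_{i+1}$ and moves instantly between these points. Its *weight* is

$$\mathsf w=\exp\Big(\sum_{i=1}^nj_{u_i}(a_{i-1},a_i)-\sum_{i=0}^n\int_{u_i}^{u_{i+1}}r_u(a_i)\,du\Big).$$

**Lemma 2.** *Every itinerary satisfies $\int\mathsf w\,d\nu=0$.*

The intuition is that a diffusion can visit many states before the latent variables have had time to change. Such paths are rare, but their probabilities belong to the observational law. They carry joint information about the drift at different states under the same latent conditions. A discrete-time path, which visits one state per step, has no such possibility.

Let $\mathcal S$ be the closed linear span of the weights in $L^1(|\nu|)$. Every element of $\mathcal S$ has zero $\nu$-integral. Call a bounded Borel function $m$ on $\mathcal K$ a *multiplier* if $m\mathcal S\subseteq\mathcal S$. The multipliers form an algebra that contains the constants and is closed under bounded pointwise limits. By the monotone class theorem, any bounded Borel function of countably many multipliers is a multiplier.

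**Lemma 3.** *All the functions $\kappa_u(a,b)$ and $\Psi_I(a)-\Psi_I(0)$ are multipliers.*

This is the central step. A detour of duration $\delta$ changes a weight by a first-order term plus an error of the order of its square. If the drift were $\alpha$-Hölder in time, the errors from $1/\delta$ detours would total $O(\delta^{2\alpha-1})$ and vanish. But $c$ also inherits the Brownian roughness of $g$, and $g$ cannot be altered, because the series that generate it may have arbitrary memory. The proof therefore first uses the fluctuations (1) to show that the sensitivity of $\phi$ to $g$ is a multiplier. The rough part can then be divided out.

**Lemma 4.** *For $u<w$, the function*

$$\hat p_{u,w}(a,b)=p_{u,w}(a,b)\exp\Big(\phi_u(a)-\phi_w(b)+\int_u^wr_{u'}(0)\,du'\Big)$$

*and its reciprocal are multipliers.*

The quantities in Lemma 3 are integrated forms of the reciprocal characteristics of a diffusion, which are known to determine its bridges (Krener, 1988; Clark, 1991). Lemma 4 applies that fact. Stability then makes the distant endpoint of a bridge irrelevant.

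**Lemma 5.** *There is a function $\omega\le2$, depending only on $K$ and $\lambda$, such that $\omega(\varrho,u)\to0$ as $u\to\infty$ for every $\varrho$, and*

$$\|p_{s,T}(a,\cdot)-p_{s,T}(a',\cdot)\|_{L^1}\le\omega(|a-a'|,T-s).$$

**Theorem 1 (Soundness).** *Under Assumptions 1 and 2, if $(\mathcal G^s,\mathbf R)$ satisfies the reach criterion relative to $(X,Y)$, then $\Pr(y_t\mid do(x_s))$ is identifiable in the sense of Definition 3 for all $0<s<t$.*

*Proof.* In case (a), the intervention does not change the law of $Y_t$. Suppose then that $X\in\mathrm{Anc}(Y)$. Take two observationally equivalent models and constants that are valid for both.

*Reduction to the district of $X$.* Let $P^x_{\mathbf D}(\cdot\mid h)$ be defined like $P_{\mathbf D}(\cdot\mid h)$, with the intervention applied. Take as reference the law of independent Brownian motions with the coordinate $X$ reset to $x$ at time $s$. The latent variables of different districts are independent. By Girsanov's formula, the interventional density on $[0,t]$ is therefore the product of the densities of $P^x_{\mathbf D}$ and of $P_{\mathbf E}$ for the other districts $\mathbf E$, each given the paths outside its district.

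By Lemma 1, the factors with $\mathbf E\ne\mathbf D$ agree in the two models. It remains to show that $P^x_{\mathbf D}(\cdot\mid h)$ agrees on $[0,t]$ for Wiener-almost every $h$.

*Case (b).* Here $\mathbf D=\{X\}$ and the drift of $X$ involves no latent variable. By Lemma 1, the two drifts agree at almost all times along Wiener-almost every path. A path from $0$ with one jump is a bounded pointwise limit of paths in this set, as in the proof of Lemma 1. By Assumption 1, the drifts agree at almost all times along that path too. This gives the claim.

*Case (c).* Fix an integer $T>t$. No series in $\mathbf D\setminus\mathbf C$ has a parent in $\mathbf C$. Given $h$ and $L$, their path $z$ therefore has a density $\rho(z\mid h,L)$ on $[0,T]$ that does not involve the path of $\mathbf C$ and is unaffected by the intervention.

For almost every $(h,z)$, the path $g=(z,h)$ is typical and $\rho(z\mid h,L)$ is integrable. In each model, weight the law of $L$ by $\rho(z\mid h,L)$ and take its image under the map that sends $L$ to the drift of $\mathbf C$. Let $\nu$ be the difference of the two images. By Lemma 1 and Fubini's theorem, (2) holds for almost every $(h,z)$.

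Choose times $0=t_0<\dots<t_{n-1}\le t<t_n=T$ with $t_k=s$. Let $y_i$ be the value of $\mathbf C$ at $t_i$, where $y_k$ is the value just before the reset and $y_k^x$ is the value just after it. Given $f$ and $g$, the interventional density of these values is

$$\pi_f=\prod_{i=1}^kp_{t_{i-1},t_i}(y_{i-1},y_i)\;\cdot\;p_{s,t_{k+1}}(y_k^x,y_{k+1})\prod_{i=k+2}^np_{t_{i-1},t_i}(y_{i-1},y_i).$$

Define

$$\tilde\pi_f=\pi_f\,\frac{p_{s,T}(y_k,y_n)}{p_{s,T}(y_k^x,y_n)} .$$

This is the density obtained by keeping the observational past and endpoint, and joining $y_k^x$ to that endpoint by a bridge. Express each $p$ through $\hat p$. The intermediate values of $\phi$ cancel, and $\tilde\pi_f$ becomes

$$\exp\Big(\phi_T(y_n)-\int_0^Tr_u(0)\,du\Big)$$

times a product of factors $\hat p^{\pm1}$. The displayed factor is the weight of the itinerary that rests at $0$ and moves to $y_n$ at time $T$. By Lemma 4, $\tilde\pi_f\in\mathcal S$, so $\int\tilde\pi_f\,\nu(df)=0$ for all $y_1,\dots,y_n$.

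On the other hand, integrating out the intermediate points and applying Lemma 5 gives

$$\int|\tilde\pi_f-\pi_f|\,dy_1\cdots dy_n\le\int p_{0,s}(0,y_k)\,\omega(|y_k-y_k^x|,T-s)\,dy_k .$$

Now integrate over $L$ and $z$. Under $P^x_{\mathbf D}(\cdot\mid h)$, the two laws of $(z,y_1,\dots,y_n)$ are at $L^1$ distance at most $2\,\mathbb E\,\omega(|X_s-x|,T-s)$. In this expectation, $X_s$ has its law under the common $P_{\mathbf D}(\cdot\mid h)$, which does not depend on $T$. The bound tends to zero as $T\to\infty$ by dominated convergence. Hence the finite-dimensional laws on $[0,t]$ agree. ∎

In the opening example, suppose that the infusion acts on the kidneys only through arterial pressure, and that pressure is not confounded with either. Then $\mathbf C=\{X\}$. The effect is identifiable if the infusion responds in a regular way to current measurements and to the latent illness. Pressure and kidney function need only satisfy Assumption 1.

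When all series are regular, finitely many sampling times also yield an approximate do-free formula that does not depend on the graph.

**Corollary 1.** *Fix $d,K,\lambda,\alpha$, a query $(X,Y,s,t,x)$, a bounded continuous function $\psi$, and $\epsilon>0$. There are times $t_1,\dots,t_n$ and a bounded continuous function $H$ such that every model in which all series are regular with these constants satisfies*

$$\big|\,\mathbb E\,H(V_{t_1},\dots,V_{t_n})-\mathbb E[\psi(Y_t)\mid do(x_s)]\,\big|\le\epsilon .$$

*Proof.* The admissible drifts $f$ on $[0,\infty)\times\mathbb R^d$ form a compact space. By Gronwall's inequality, both expectations, computed for a fixed $f$, are continuous in $f$. The functions $f\mapsto\mathbb E_fH$, over all choices of times and of $H$, form a linear space that contains the constants.

Suppose that the effect is outside its uniform closure. The Hahn–Banach and Riesz theorems then give two probability measures on drifts with the same observational finite-dimensional laws and different effects. This contradicts Theorem 1 for the complete SCG. So the approximation holds uniformly in $f$, and averaging over $L$ finishes the proof. ∎

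## 5 Non-identifiability results

**Theorem 2 (Completeness).** *Under Assumptions 1 and 2, if $(\mathcal G^s,\mathbf R)$ does not satisfy the reach criterion relative to $(X,Y)$, then $\Pr(y_t\mid do(x_s))$ is not identifiable for any $0<s<t$.*

The construction has two phases. In the first, all the observable evidence about a latent sign is moved along a directed path into the history of one non-regular series. That series uses its memory to produce a quantity that is symmetric under observation and biased under intervention. In the second phase, the bias is carried to $Y$ by a parity construction adapted from the hedge counterexamples of Shpitser and Pearl (2008).

*Proof.* Since the criterion fails, $X$ is a confounded ancestor of $Y$, and $\mathbf D$ contains a directed path

$$X=U^0\to U^1\to\dots\to U^k=Z,\qquad k\ge0,\quad Z\notin\mathbf R .$$

Fix $\tau\in(s,t)$. We construct two models $\mathcal M_+$ and $\mathcal M_-$. Series are identified with their indices, and any drift not specified below is $-V^i_u$.

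*Latent variables.* Take a spanning tree of bidirected edges on $\mathbf D$. Give each edge two uniform signs, all independent. For $i\in\mathbf D$, define:

- $\varepsilon_i$, the first sign of one fixed incident edge;
- $\iota_i$, the indicator that the first signs of all incident edges agree;
- $\zeta_i$, the product of the second signs of all incident edges.

If $\mathbf D=\{X\}$, let $\varepsilon_X$ be a uniform sign and let $\iota_X=\zeta_X=1$. Give $Z$ a further independent variable $\xi$, uniform on $[0,1]$.

The vector $\zeta$ is uniform on $\{\prod_i\zeta_i=1\}$. The event $E$ that all $\iota_i$ equal $1$ has positive probability. On $E$, all $\varepsilon_i$ equal one uniform sign $\varepsilon$.

*First phase.* On $[0,\tau]$, put $q(u)=(1-u/\tau)/2$ and $\theta_k(u)=\tau-u$. For $j<k$, let $\theta_j$ solve

$$\theta_j'=\theta_j-q\,\theta_{j+1},\qquad\theta_j(\tau)=0 .$$

With $U^{-1}=0$, give $U^j$ the drift $-U^j_u+q(u)U^{j-1}_u+\varepsilon_{U^j}\theta_j(u)$.

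On $E$, the log-likelihood ratio of $\varepsilon=1$ against $\varepsilon=-1$, given all observations up to $\tau$, is

$$2\sum_{j=0}^k\int_0^\tau\theta_j\big(dU^j+(U^j-qU^{j-1})\,du\big)=2\Lambda,\qquad\Lambda=\int_0^\tau(1+\tau-u)Z_u\,du .$$

To see this, integrate by parts. The boundary terms vanish, and for $j<k$ the coefficient of $U^j$ is $-\theta_j'+\theta_j-q\theta_{j+1}=0$. The posterior mean of $\varepsilon$ is therefore $m=\tanh\Lambda$, which depends only on the past of $Z$. Define

$$\eta=\varepsilon_Z-(\varepsilon_Z+m)\,\xi .$$

Given $E$ and the observations up to $\tau$, this variable is uniform on $[-m,1]$ with probability $(1+m)/2$, and uniform on $[-1,-m]$ otherwise. Hence it is uniform on $[-1,1]$.

*Second phase.* For each ancestor of $Y$ other than $Y$, choose a successor on a shortest directed path to $Y$. Following these successors from $\mathbf D$ gives a tree $\mathbf T\supseteq\mathbf D$ directed towards $Y$, all of whose leaves are in $\mathbf D$. Let $N=|\mathbf T|$. In $\mathcal M_\pm$, set

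$$S_Z=\pm\,\zeta_Z\iota_Z\eta,\qquad S_i=\zeta_i\iota_i\ \ (i\in\mathbf D\setminus\{Z\}),\qquad S_i=1\ \ (i\in\mathbf T\setminus\mathbf D).$$

For $u\ge\tau$, give each $i\in\mathbf T$ the drift

$$-V^i_u+a\,S_i\,\chi(u)\prod_{j\to i\text{ in }\mathbf T}\arctan V^j_u,\qquad\chi(u)=\min(u-\tau,1),$$

where $a\in(0,1]$ is chosen below and an empty product equals $1$.

Both models are compatible with $\mathcal G^s$ and satisfy Assumption 1. Every drift except that of $Z$ is memoryless and satisfies the smoothness condition with $\alpha=1$. Stability holds with $\lambda=1/2$, because $q\le1/2$ and the nonlinear terms are bounded. So Assumption 2 holds.

*The observational laws agree.* After $\tau$, the latent variables act only through $S=(S_i)$. It is thus enough that $(V_{[0,\tau]},S)$ has the same law in both models. On $E$, this follows from the conditional symmetry of $\eta$. Outside $E$, some $\iota_i$ is zero. If $\iota_Z=0$, the two vectors $S$ coincide. Otherwise, flip $\zeta_Z$ and $\zeta_i$ for the first $i$ with $\iota_i=0$. This preserves the law of $\zeta$, leaves $V_{[0,\tau]}$ unchanged, and exchanges the two vectors.

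*The effects differ.* Work under $do(x_s)$. For $u\ge\tau$, let $O^i$ start from $V^i_\tau$, with drift $-O^i_u$ and noise $B^i$. Writing $a_i=aS_i$, we have

$$V^i_u=O^i_u+a_i\int_\tau^ue^{-(u-w)}\chi(w)\prod_{j\to i}\arctan V^j_w\,dw .$$

Given $O$, the outcome $Y_t$ is a smooth function of $(a_i)_{i\in\mathbf T}$. Its derivatives of each positive order have deterministic bounds on $[-1,1]^N$. Expand it at $0$ to order $N$, average over $\zeta$, and subtract the two models.

A monomial survives the average only if its exponents on $\mathbf D$ all have the same parity. It survives the subtraction only if the exponent of $a_Z$ is odd. So it contains $a_i$ for every $i\in\mathbf D$. Moreover, $Y_t$ does not depend on $a_j$ if $a_i=0$ for some $i$ strictly downstream of $j$. The monomial therefore contains $a_i$ for every $i\in\mathbf T$. It follows that

$$\mathbb E_{\mathcal M_+}Y_t-\mathbb E_{\mathcal M_-}Y_t=2a^N\,\mathbb E[\mathbf 1_E\,\eta\,J]+O(a^{N+1}).\tag{3}$$

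Here $J=J_Y(t)$ is the coefficient of $\prod_{i\in\mathbf T}a_i$, given recursively by

$$J_i(u)=\int_\tau^ue^{-(u-w)}\chi(w)\prod_{j\to i}\frac{J_j(w)}{1+(O^j_w)^2}\,dw .$$

In particular, $c_0(1+\sup_{[\tau,t]}|O|^2)^{-N}\le J\le1$ for a constant $c_0>0$. Averaging over $\xi$ gives

$$4\,\mathbb E[\eta J\mid E]=\mathbb E[(1-m)J\mid E,\varepsilon=1]-\mathbb E[(1+m)J\mid E,\varepsilon=-1].$$

Given $E$ and $\varepsilon$, the pair $(\Lambda,O)$ is Gaussian. Its mean is affine in $x$ and its covariance does not depend on $x$. The slope of the mean of $\Lambda$ is positive, since $q>0$ on $(s,\tau)$.

As $x\to\infty$, the first term on the right decays exponentially, because $1-m\le2e^{-2\Lambda}$. The second term is at least a constant times $x^{-2N}$, because with probability at least $1/2$ we have both $m\ge0$ and $\sup|O|=O(x)$. So $\mathbb E[\mathbf 1_E\eta J]\ne0$ for some $x$. Fix such an $x$ and take $a$ small. By (3), the two effects differ. ∎

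Theorems 1 and 2 together solve Problem 1. They give the three cases announced in the introduction.

**Corollary 2.** *Under Assumptions 1 and 2, let $X$ be a confounded ancestor of $Y$ and let $0<s<t$.*

1. *If $\mathbf R=\emptyset$, then $\Pr(y_t\mid do(x_s))$ is not identifiable.*
2. *If $\mathbf R=\{X\}$, it is identifiable if and only if no bidirected path within $\mathrm{Anc}(Y)$ joins $X$ to a child of $X$ other than $X$ itself.*
3. *If $\mathbf R$ contains all series, it is identifiable.*

*Proof.* The set $\mathbf C$ always contains $X$, and it equals $\{X\}$ exactly when $\mathbf D$ contains no other child of $X$. ∎

## 6 Conclusion

For diffusion models satisfying Assumptions 1 and 2, the reach criterion characterizes which micro total effects are identifiable from an SCG and a set of regular series. It also locates the role of the front door. An unconfounded mediator stops the confounded reach of the treatment, so that the mechanisms beyond it need not be regular. Where no such mediator exists, regularity on the whole reach replaces it.

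The results have several limitations. They assume independent standard Brownian noises and bounds that are uniform in the latent variables. They use the law of an unbounded record, and Corollary 1 gives neither an explicit formula nor a convergence rate. The counterexamples of Theorem 2 have time-varying drifts, so a stationarity assumption might allow more effects to be identified. Finally, the completeness question in discrete time is not settled here. A natural next step is to determine how finely, and for how long, a system must be sampled to reach a given accuracy.

## References

- Assaad, C. K. (2025). Towards identifiability of micro total effects in summary causal graphs with latent confounding: extension of the front-door criterion. *Transactions on Machine Learning Research*.
- Assaad, C. K., Devijver, E., Gaussier, E., Gössler, G., and Meynaoui, A. (2024). Identifiability of total effects from abstractions of time series causal graphs. *UAI*.
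- Blackwell, D. (1956). On a class of probability spaces. *Proceedings of the Third Berkeley Symposium*, vol. 2.
- Boeken, P. and Mooij, J. M. (2026). Causal graphs, Markov properties and do-calculus for stochastic differential equations. arXiv:2607.12140.
- Clark, J. M. C. (1991). A local characterization of reciprocal diffusions. In *Applied Stochastic Analysis*. Gordon and Breach.
- Datta, A. and Stein, M. L. (2025). Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.
- Eichler, M. and Didelez, V. (2010). On Granger causality and the effect of interventions in time series. *Lifetime Data Analysis*, 16.
- Ferreira, S. and Assaad, C. K. (2025). Identifying macro conditional independencies and macro total effects in summary causal graphs with latent confounding. *AAAI*.
- Garcez Vicente, A. L. and Salehkaleybar, S. (2026). Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables. arXiv:2610.31310.
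- Jahn, E., Karnik, K., and Schulman, L. J. (2025). Causal identification in time series models. *CLeaR*. arXiv:2504.20172.
- Karatzas, I. and Shreve, S. E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer.
- Krener, A. J. (1988). Reciprocal diffusions and stochastic differential equations of second order. *Stochastics*, 24.
- Lindvall, T. and Rogers, L. C. G. (1986). Coupling of multidimensional diffusions by reflection. *Annals of Probability*, 14.
- Menozzi, S., Pesce, A., and Zhang, X. (2021). Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. *Journal of Differential Equations*, 272.
- Pearl, J. (1995). Causal diagrams for empirical research. *Biometrika*, 82.
- Pennig, L., Mogensen, S. W., and Kilbertus, N. (2026). Instrumental variables in continuous-time stochastic processes. arXiv:2611.07674.
- Rogers, L. C. G. and Pitman, J. W. (1981). Markov functions. *Annals of Probability*, 9.
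- Røysland, K., Ryalen, P., Nygård, M., and Didelez, V. (2022). Graphical criteria for the identification of marginal causal effects in continuous-time survival and event-history analyses. arXiv:2202.02311.
- Saccomano, Z., McKenzie, S., Rotstein, H. G., and Amarasingham, A. (2024). A causal inference approach of monosynapses from spike trains. arXiv:2405.02786.
- Shpitser, I. and Pearl, J. (2008). Complete identification methods for the causal hierarchy. *Journal of Machine Learning Research*, 9.
- Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. *AAAI*.
- Wendland, J., Freitag, N., and Kschischo, M. (2026). Observable neural ODEs for identifiable causal forecasting in continuous time. arXiv:2604.26070.

## A Appendix

### Proof of Lemma 1

Work on a bounded interval under Wiener measure, with coordinate process $z$. For each district $\mathbf E$, put

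$$Q_{\mathbf E}(u)=\mathbb E_L\exp\Big(\sum_{i\in\mathbf E}\int_0^ub^i\,dz^i-\frac12\sum_{i\in\mathbf E}\int_0^u(b^i)^2\,dw\Big).$$

This is a positive martingale. It is the density of the system in which only the series of $\mathbf E$ have a drift. In that system, each $z^j$ with $j\notin\mathbf E$ is still a Brownian motion, so $\langle Q_{\mathbf E},z^j\rangle=0$. Martingale representation then gives

$$dQ_{\mathbf E}=Q_{\mathbf E}\sum_{i\in\mathbf E}\bar b^i\,dz^i$$

for predictable processes $\bar b^i$. By independence across districts, the observational density is $Q=\prod_{\mathbf E}Q_{\mathbf E}$. Hence $\langle\log Q,z^i\rangle_u=\int_0^u\bar b^i\,dw$, and $Q$ determines each $Q_{\mathbf E}$. With the coordinates outside $\mathbf E$ fixed to $h$, $Q_{\mathbf E}$ is the density of $P_{\mathbf E}(\cdot\mid h)$. This proves the claim for Wiener-almost every $h$.

Now let $h$ start at $0$ and have at most one jump. Interpolate just to the left of the jump and use the full support of Wiener measure. This gives paths $h^n$ for which the claim holds and which converge to $h$ pointwise and boundedly. For each $L$ and each path of $\mathbf E$, Assumption 1 implies that the drifts converge in $L^2(du)$. The Girsanov densities therefore converge in probability, and in $L^1$ by Scheffé's lemma. Averaging over $L$ proves the claim for $h$. ∎

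### Proof of Lemma 2

By (2), and by continuity and local boundedness of the densities, every grid $0=t_0<\dots<t_m=T$ and all points $y_0=0,y_1,\dots,y_m$ satisfy

$$\int\prod_{i=1}^mp_{t_{i-1},t_i}(y_{i-1},y_i)\,d\nu=0 .\tag{4}$$

Let $n_\delta$ be the centred Gaussian density with covariance $\delta$ times the identity. We show that, for fixed $a,b$ and uniformly in $u$ and $f$ as $\delta\to0$,

$$\frac{p_{u,u+\delta}(a,b)}{n_\delta(b-a)}=e^{j_u(a,b)}+o(1),\qquad\frac{p_{u,u+\delta}(a,a)}{n_\delta(0)}=1-\delta\,r_u(a)+o(\delta).\tag{5}$$

Let $\beta$ be a standard Brownian bridge on $[0,1]$, so that $d\beta_\sigma=-\beta_\sigma(1-\sigma)^{-1}d\sigma+d\tilde B_\sigma$ for a Brownian motion $\tilde B$. By Fernique's theorem, the variable

$$M=\sup_\sigma|\beta_\sigma|+\int_0^1\frac{|\beta_\sigma|}{1-\sigma}\,d\sigma$$

has Gaussian tails. Put $\tilde c_\sigma=c_{u+\delta\sigma}\big(a+\sigma(b-a)+\sqrt\delta\,\beta_\sigma\big)$. Conditioning Girsanov's formula on the endpoint gives, for almost every $b$,

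$$\frac{p_{u,u+\delta}(a,b)}{n_\delta(b-a)}=\mathbb E\,e^{\Gamma},\qquad\Gamma=\int_0^1\tilde c_\sigma\cdot(b-a)\,d\sigma+\sqrt\delta\int_0^1\tilde c_\sigma\cdot d\beta_\sigma-\frac\delta2\int_0^1|\tilde c_\sigma|^2\,d\sigma .$$

For bounded $a,b$, we have $|\tilde c_\sigma|\le C(1+\sqrt\delta M)$. So the finite-variation terms of $\Gamma$, and the quadratic variation of its martingale term, are at most $C(1+\sqrt\delta M+\delta M^2)$. For a continuous martingale $A$ starting at $0$, one has $\mathbb Ee^{A}\le(\mathbb Ee^{2\langle A\rangle})^{1/2}$. Consequently $\mathbb Ee^{2|\Gamma|}$ is uniformly bounded for small $\delta$.

Since $\Gamma$ is continuous in probability as a function of $b$, the displayed identity extends to every $b$. Also $\Gamma-j_u(a,b)\to0$ in probability, uniformly in $u$ and $f$. This proves the first part of (5).

For $b=a$, smoothness gives

$$\tilde c_\sigma=c_u(a)+\big(c_{u+\delta\sigma}(a)-c_u(a)\big)+\sqrt\delta\,\nabla c_u(a)\beta_\sigma+R_\sigma,\qquad|R_\sigma|\le o(\sqrt\delta)(1+M^2).$$

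Consider the contributions of these four terms to $\sqrt\delta\int\tilde c\cdot d\beta$.

- The first is zero, because $\beta_0=\beta_1=0$.
- The second is a centred Gaussian variable with variance $o(\delta)$.
- The third is $O(\delta)$ in $L^4$. Its mean is $-\frac\delta2\operatorname{div}c_u(a)$, since $\int\beta^i\,d\beta^i=-\frac12$ and distinct coordinates are independent and centred.
- The fourth is $o(\delta)$ in $L^4$.

Therefore $\mathbb E\Gamma=-\delta r_u(a)+o(\delta)$ and $\|\Gamma\|_{L^4}^2=o(\delta)$. The inequality $|e^\Gamma-1-\Gamma|\le\Gamma^2e^{|\Gamma|}$ and the Cauchy–Schwarz inequality give the second part of (5).

Now take an itinerary with strictly increasing times and a grid that contains them. Assign the point $a_i$ to every grid time in $(u_i,u_{i+1}]$. Divide (4) by the Gaussian factors, which do not depend on $f$, and let the mesh tend to zero. By (5), the integrand converges uniformly to $\mathsf w$. Itineraries with tied times follow because $\mathsf w$ is continuous in the times. ∎

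### Proof of Lemma 3

*Step 1: circulations.* Suppose that an itinerary is at $a_i$ at time $u$. Insert at that time the tour $a_i\to0\to a\to b\to0\to a_i$. Since $j_u$ is antisymmetric, this multiplies the weight by $e^{\kappa_u(a,b)}$. So $e^{\kappa_u(a,b)}$ is a multiplier, and so is $\kappa_u(a,b)$.

Summation by parts gives

$$\mathsf w=F\,\exp\Big(\sum_{i=1}^n\kappa_{u_i}(a_{i-1},a_i)\Big),\qquad F=\exp\Big(\phi_T(a_n)-\sum_{i=0}^n\Psi_{[u_i,u_{i+1}]}(a_i)\Big).$$

Hence $F\in\mathcal S$ for every itinerary. Moreover, a bounded Borel function $m$ is a multiplier as soon as $mF\in\mathcal S$ for every itinerary.

Fix an itinerary and an interval $I\subseteq[u_i,u_{i+1}]$. Modify the itinerary so that it rests at $a$ during $I$ and then returns to $a_i$. Since $\Psi$ is additive over adjacent intervals,

$$F\,e^{\Psi_I(a_i)-\Psi_I(a)}\in\mathcal S\qquad\text{for every }a.\tag{6}$$

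*Step 2: sensitivity to the other series.* Let $G_u(a)$ be the gradient at $g_u$ of the function $v\mapsto\int_0^1f_u(\sigma a,v)\cdot a\,d\sigma$. It is continuous in $u$, and $G_u(0)=0$. Put $\gamma=\min(\alpha,2/3)$, so that $\gamma>1/2$.

Let $I=[u,u+\delta]$. Assumption 2 and the bound $|g_{u+\delta}-g_u|^2=O(\delta^{2/3})$ give

$$\Psi_I(a)=G_u(a)\cdot(g_{u+\delta}-g_u)+\Psi'_I(a),\qquad\Psi'_I(a)=O(\delta^\gamma),\tag{7}$$

uniformly in $f$, in $u$, and in $a$ in a bounded set.

Let $u$ be rational, let $e$ be a coordinate vector, and take $\delta_n$ as in (1). For large $n$, the interval $I_n=[u,u+\delta_n]$ lies in a single $[u_i,u_{i+1}]$. By (6), the function

$$\delta_n^{-1/2}\,F\,e^{\Psi_{I_n}(a_i)}\big(e^{-\Psi_{I_n}(0)}-e^{-\Psi_{I_n}(a)}\big)$$

belongs to $\mathcal S$. By (1) and (7), it converges uniformly to $F\,G_u(a)\cdot e$. Thus the coordinates of $G_u(a)$ are multipliers for rational $u$, and for all $u$ by continuity. If there are no series outside $\mathbf C$, the term in $G$ is absent and this argument is not needed.

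*Step 3: summing detours.* The first term in (7) is now a multiplier. Dividing it out of (6) gives $F\,e^{\Psi'_I(a_i)-\Psi'_I(a)}\in\mathcal S$. Subtract this function from the same function with $0$ in place of $a$. The result lies in $\mathcal S$ and equals

$$F\big(\Psi'_I(a)-\Psi'_I(0)\big)+O(\delta^{2\gamma}).$$

Adding $F\,G_u(a)\cdot(g_{u+\delta}-g_u)\in\mathcal S$ shows that $F(\Psi_I(a)-\Psi_I(0))$ is within uniform distance $O(\delta^{2\gamma})$ of an element of $\mathcal S$.

Finally, split an arbitrary interval $I$ into $O(1/\delta)$ pieces of length at most $\delta$, each inside one $[u_i,u_{i+1}]$. By additivity, $F(\Psi_I(a)-\Psi_I(0))$ is within $O(\delta^{2\gamma-1})$ of $\mathcal S$. Letting $\delta\to0$ shows that it belongs to $\mathcal S$. ∎

### Proof of Lemma 4

Let two elements of $\mathcal K$ give the same values to the multipliers of Lemma 3 at all rational parameters. By continuity, they do so at all parameters. Mark the quantities of the second element with a star, and put

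$$\psi=\phi^*-\phi,\qquad k(u)=r^*_u(0)-r_u(0).$$

Equality of the circulations gives $j^*_u(a,b)-j_u(a,b)=\psi_u(b)-\psi_u(a)$, and hence $c^*-c=\nabla\psi$. Equality of the differences $\Psi_I(a)-\Psi_I(0)$ gives

$$\partial_u\psi=k-(r^*-r)=k-c\cdot\nabla\psi-\tfrac12|\nabla\psi|^2-\tfrac12\Delta\psi .$$

In particular, $\psi$ is $C^1$ in time and $C^2$ in space. By Itô's formula, the logarithm of the ratio of the two Girsanov densities on $[u,w]$ is

$$\int_u^w\nabla\psi\cdot dy-\int_u^w\big(c\cdot\nabla\psi+\tfrac12|\nabla\psi|^2\big)\,du'=\psi_w(y_w)-\psi_u(y_u)-\int_u^wk(u')\,du' .$$

Thus $p^*_{u,w}(a,b)=p_{u,w}(a,b)\exp\big(\psi_w(b)-\psi_u(a)-\int_u^wk\big)$, which says that $\hat p^*=\hat p$.

On a standard Borel space, a real Borel function that is constant on the joint level sets of countably many real Borel functions is measurable with respect to the $\sigma$-field they generate (Blackwell, 1956). This applies to $\hat p_{u,w}(a,b)$ on $\mathcal K$. Since this function is bounded above and below by positive constants, both it and its reciprocal are multipliers. ∎

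### Proof of Lemma 5

Couple the solutions started at time $s$ from $a$ and $a'$ by reflection until they meet, and let them coincide afterwards (Lindvall and Rogers, 1986). Before they meet, their distance $\varrho_u$ has martingale part $2\tilde B$ for a one-dimensional Brownian motion $\tilde B$. By stability, its drift is at most $K-\lambda\varrho_u$.

The distance is therefore dominated by the Ornstein–Uhlenbeck process

$$d\bar\varrho_u=(K-\lambda\bar\varrho_u)\,du+2\,d\tilde B_u,\qquad\bar\varrho_s=|a-a'| ,$$

which reaches $0$ almost surely. By the coupling inequality, one can take $\omega(|a-a'|,T-s)$ to be twice the probability that $\bar\varrho$ has not reached $0$ by time $T$. ∎
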